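# Seeded Graph Matching: A Short Proof of a Corrected Mutual Information Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shirani, Garg and Erkip stated that their two-pass typicality matching strategy exactly matches a correlated pair of Erdős–Rényi graphs on $n$ vertices from $2\log n/I$ seeds, where $I$ is the mutual information between corresponding edges. This paper gives a short proof, based on one first-moment inequality, together with the corrections that the statement requires. For a fixed edge distribution, the strategy succeeds with this number of seeds once its typicality tolerances are changed. For a distribution varying with $n$, it succeeds with likelihood-ratio tests and a shortened first pass, provided that the squared Hellinger distance from independence is $\omega(\log n/n)$. This includes every case with $I=\omega(\log^2 n/n)$. Counterexamples show that the guarantee is false for unrestricted distributions, and also with the original tolerance.

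## I. Introduction

Networks observed on the same population tend to have correlated edges. Graph matching uses this correlation to decide which vertices represent the same individual, for instance when accounts on two social platforms are linked. In the seeded problem, some of the correspondences are known in advance.

Shirani, Garg and Erkip [1] proposed the *typicality matching strategy* (TMS) for this problem and revisited it in [2]. It matches vertices through their connections to the seeds, adds the matched vertices to the seed set, and makes a second pass. Their main theorem [1, Theorem 2] asserts that all labels are recovered with probability tending to one if the number of seeds satisfies

$$\Lambda\ge \frac{2\log n}{I}. \tag{1}$$

The edge distribution is allowed to depend on $n$. Their argument estimates the mean and variance of the number of vertices left unmatched by the first pass, applies Chebyshev's inequality, and treats the second pass by analogy.

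Several other works bear on this result. Reusing matches as seeds is the principle of percolation matching [3], and logarithmic seed guarantees appear in [4], [5]. Matching from the seed connections alone is a database alignment problem, which is governed by a different correlation measure [6]. Two works are closest to our argument. Dai, Cullina and Kiyavash [7] threshold likelihood ratios to align part of a Gaussian database without false matches. Wang, Zhang, Wang and Wang [8] match a set of anchors and then match the other vertices through the anchors, in a model with vanishing edge density and constant-order subsampling probability. Sharp recovery thresholds for sparse seeded models are given in [9], [10].

Our proof rests on the observation that the first pass must avoid errors, but may leave almost every vertex unmatched. No variance calculation or bound on the unmatched set is then needed. A single union bound (Lemma 1) covers both passes and gives the following results.

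- **Fixed distributions.** Under (1), the TMS succeeds with the usual typical sets and suitably chosen tolerances (Theorem 1).
- **Varying distributions.** Under (1) and a Hellinger distance condition, the TMS succeeds with likelihood-ratio tests and a shortened first pass (Theorem 2). The condition holds whenever the right side of (1) is $o(n/\log n)$.

Both results keep the constant $2$, the case of equality in (1), exact recovery and polynomial time. Neither is the literal statement of [1], because that statement is false. The original tolerance can fail at the boundary of (1), even for a fixed distribution (Example 1). There are also sparse graphs satisfying (1) which no algorithm can match (Example 2). Theorem 3 determines, up to an absolute constant, the condition that must be added to (1) when the number of unseeded vertices grows.

Section II describes the model, and Section III contains the proof. Section IV explains why corrections are needed and is not used in the proof. Section V concludes.

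## II. Problem Formulation

Logarithms are natural. Condition (1) does not depend on the base.

**Definition 1.** Let $P$ be a distribution on $\{0,1\}^2$, possibly depending on $n$. A *correlated Erdős–Rényi pair* $(g^1,g^2)$ on $[n]$ has edge indicators $(X_{uw},Y_{uw})$ drawn from $P$, independently over unordered pairs $\{u,w\}$.

**Definition 2.** A *seeded matching algorithm* knows $P$. It receives $g^1$, a uniformly relabeled copy of $g^2$, and the true labels of a fixed set $S$ of $\Lambda$ seeds. Its error probability $P_e$ is the probability that it does not recover every label. It *succeeds* if $P_e\to0$ as $n\to\infty$.

In the analysis, vertices are named by their true labels. We write $N=n-\Lambda$ and assume $N\ge2$, since otherwise there is nothing to recover.

**Definition 3.** Let $Q$ be the product of the marginals of $P$. The information density, mutual information and squared Hellinger distance are

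$$\imath=\log\frac PQ,\qquad I=\mathbb E_P[\imath],\qquad h=1-\sum_{x,y}\sqrt{P(x,y)Q(x,y)}.$$

On pairs of binary strings of length $s$, the likelihood ratio is $L=P^s/Q^s$.

We assume $I>0$, so $Q$ is positive everywhere. The table $P-Q$ has zero row and column sums. It therefore equals $\Delta$ on two cells and $-\Delta$ on the other two, for some $0<\Delta\le 1/4$.

**Definition 4** ([2, Definition 12]). The *typical set* $A^s_\epsilon$ consists of the pairs of strings of length $s$ whose joint type is within $\epsilon$ of $P$ in every cell and vanishes wherever $P$ does.

**Definition 5.** For $T\subset[n]$ and $u,v\notin T$, the *signature pair* is $F_T(u,v)=(X_{uw},Y_{vw})_{w\in T}$.

For fixed $T$, the signature pair has law $P^{|T|}$ if $u=v$ (a *true* pair), and law $Q^{|T|}$ if $u\ne v$ (a *false* pair).

## III. Seeded Graph Matching

The TMS is specified by acceptance sets $A$ and $B_s$, for signature pairs of lengths $\Lambda$ and $s$ respectively. Let $W$ consist of the first $m$ unseeded vertices of $g^2$, in the order presented. The strategy of [1] has $m=N$.

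1. Match each $v\in W$ to an unseeded vertex $u$ of $g^1$ if $u$ is the only one with $F_S(u,v)\in A$.
2. Add the matched pairs to the seeds, obtaining $s$ seeds in all. Match each remaining $v$ to a remaining $u$ if $u$ is the only one whose new signature pair with $v$ lies in $B_s$.

Conflicts and unmatched vertices count as failure. All tests below depend only on joint types, so the strategy takes $O(n^3)$ operations.

### A. Fixed Edge Distribution

**Theorem 1.** *Fix $P$ with $I>0$. The TMS with $m=N$, $A=A^\Lambda_\epsilon$ and $B_s=A^s_{\epsilon'}$ succeeds in each of the following cases:*

*(i) $\Lambda\ge 2\log n/I$, with $\epsilon=1/\Lambda$ and $\epsilon'=\Delta/2$;*

*(ii) $(2+\delta)\log n/I\le\Lambda\le n/\log n$ for a fixed $\delta>0$, with $\epsilon=\epsilon'\to0$ and $\epsilon=\omega(\Lambda^{-1/2})$.*

Part (i) is the bound (1). Part (ii) shows that the tolerance of [1] works when there is some slack. The following lemma contains the whole analysis of the two passes, and holds for any $P$ and $n$.

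**Lemma 1.** *Let $\alpha=P^\Lambda(A)$ and $\beta=Q^\Lambda(A)$. Suppose that $P^s(B_s^c)$ and $Q^s(B_s)$ are at most $C(1-\gamma)^s$ for all $s$, where $0<\gamma<1$. Then*

$$P_e\le mn\beta+CN^2e^{-\gamma(\Lambda+\alpha(m-2))}.$$

*Proof.* Let $T=S\cup\{w\in W:F_S(w,w)\in A\}$. Except with probability $mn\beta$, the first pass accepts no false pair. Its matches are then correct, and the new seed set is $T$.

In that case, failure requires the second test to misclassify $F_T(u,v)$ for some $u,v\notin T$, possibly equal. For such a pair, $T$ coincides with $T_{uv}=T\setminus\{u,v\}$. So it suffices to bound, for each unseeded $u,v$, the unconditional probability of the event $E_{uv}$ that $F_{T_{uv}}(u,v)$ is misclassified. We have

$$\Pr(E_{uv})\overset{(a)}{\le} C\,\mathbb E(1-\gamma)^{|T_{uv}|}\overset{(b)}{=}C(1-\gamma)^\Lambda(1-\alpha\gamma)^{|W\setminus\{u,v\}|}\le Ce^{-\gamma(\Lambda+\alpha(m-2))}.$$

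Here (a) holds because $T_{uv}$ is determined by edges touching neither $u$ nor $v$. Step (b) holds because the vertices of $W$ enter $T$ independently, each with probability $\alpha$. Summing over the $N^2$ pairs finishes the proof. ∎

*Proof of Theorem 1.* Let $\kappa$ be the sum of $|\imath|$ over the support of $P$. On $A$ we have $\log L\ge\Lambda(I-\kappa\epsilon)$, so $\beta\le\alpha e^{-\Lambda(I-\kappa\epsilon)}$.

For $\epsilon'\le\Delta/2$, an error of the second test, under either $P^s$ or $Q^s$, forces one of the four cell frequencies to differ from its mean by at least $\epsilon'$. By Hoeffding's inequality, this has probability at most $8e^{-2s\epsilon'^2}\le8(1-\epsilon'^2)^s$. Lemma 1 gives

$$P_e\le \alpha\, n^2e^{-\Lambda(I-\kappa\epsilon)}+8n^2e^{-\epsilon'^2\max\{\Lambda,\ \alpha(n-2)\}}. \tag{2}$$

(i) The set $A$ is the union of the type classes whose counts are within $1$ of $\Lambda P$ and vanish off its support. There is at least one such class, by rounding, and there are at most $3^4$. Stirling's formula gives $\alpha=\Theta(\Lambda^{-(k-1)/2})$, where $k\in\{2,3,4\}$ is the support size of $P$. The first term of (2) is thus at most $e^\kappa\alpha\to0$. The second vanishes because $\max\{\Lambda,n\Lambda^{-3/2}\}\ge n^{2/5}$.

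(ii) The first term is at most $n^{-\delta+o(1)}$. Hoeffding's inequality gives $\alpha\to1$, so $\epsilon^2\alpha(n-2)=\omega(n/\Lambda)=\omega(\log n)$, and the second term vanishes. ∎

### B. Varying Edge Distribution

When $P$ depends on $n$, a single type class may be too unlikely to supply enough new seeds. We use one-sided typicality instead, as in Shannon's threshold decoder [11].

**Theorem 2.** *Let $P$ be arbitrary and assume (1). The TMS with $A=\{L\ge e^{\Lambda I}\}$ and $B_s=\{L\ge1\}$ satisfies, for every $1\le m\le N$,*

$$P_e\le mn\,e^{-\Lambda I}+N^2e^{-h(\Lambda+m-2)/64}. \tag{3}$$

*If $r=nh/\log N\to\infty$, it succeeds with $m=\min\{N,\lceil n/\sqrt r\rceil\}$.*

We only need to know that a true pair is accepted with probability bounded away from zero. For this we use two general facts.

- **Harris's inequality** [12]. Nondecreasing events determined by independent real random variables are positively correlated.
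- **Binomial bound** [13, Theorem 1]. If $M\sim\mathrm{Bin}(\ell,q)$ and $q>1/\ell$, then $\Pr(M\ge\mathbb EM)>1/4$.

**Lemma 2.** *Under (1), $P^\Lambda(L\ge e^{\Lambda I})\ge1/64$.*

*Proof.* On each of the two cells where $P>Q$, we have $\imath=\log\frac{x}{x-\Delta}$, where $x$ is the $P$-mass of the cell. Both this function and $x\log\frac{x}{x-\Delta}$ decrease in $x$. Hence the lighter of these cells, of mass $p$, maximizes $\imath$ and contributes at least half of $I$.

Since $Q\ge P^2$ in every cell, it follows that $I\le2p\log(1/p)$. Also $\Lambda\ge3$, because $I\le\log2$ and $n\ge3$. If $p\le1/\Lambda$, the monotonicity of $x\log(1/x)$ on $(0,1/e]$ would give $\Lambda I\le2\log\Lambda<2\log n$. Therefore $p>1/\Lambda$.

Let $z_1>\dots>z_k$, with $k\le4$, be the values of $\imath$ on the support of $P$. Let $M_j$ count the coordinates at which $\imath\ge z_j$. Then

$$\log L-\Lambda I=\sum_{j<k}(z_j-z_{j+1})(M_j-\mathbb EM_j).$$

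Each $M_j$ is binomial with parameter at least $p$, so $\Pr(M_j\ge\mathbb EM_j)>1/4$. These events are nondecreasing in the $\Lambda$ independent values of $\imath$. By Harris's inequality, they hold together with probability at least $4^{-3}$. ∎

*Proof of Theorem 2.* We have $\beta\le e^{-\Lambda I}$ by the definition of $A$, and $\alpha\ge1/64$ by Lemma 2. For the second test,

$$P^s(L<1)+Q^s(L\ge1)=\sum\min\{P^s,Q^s\}\le\sum\sqrt{P^sQ^s}=(1-h)^s. \tag{4}$$

Lemma 1, with $C=1$ and $\gamma=h$, gives (3). For the stated $m$ and $r\ge1$, we have $\Lambda+m\ge n/\sqrt r$. Hence

$$P_e\le r^{-1/2}+n^{-1}+2N^{2-\sqrt r/64}\to0.\qquad∎$$

*Remark.* Under (1), the condition $r\to\infty$ holds whenever $I=\omega(\log^2n/n)$. Indeed, $\log t\le t-1$ implies

$$2t^2\log t-t^2+1\le\big(3+\max\{0,\log t^2\}\big)(t-1)^2,$$

where for $t>1$ one first splits the coefficient $t^2$ as $(t-1)^2+(2t-1)$. Put $t^2=P/Q$, which is at most $1/p<n$ by the proof of Lemma 2. Averaging under $Q$ gives $I\le2h(3+\log n)$.

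## IV. Limits of the Guarantee

### A. The Typicality Tolerance

The tolerance prescribed in [1] is $\epsilon=\omega(\Lambda^{-1/2})$. At the boundary of (1), the term $n^2e^{-\Lambda(I-\epsilon)}$ in that proof diverges. The next example shows that the algorithm itself can fail there.

**Example 1.** Let $X$ be a uniform bit, and let $Y$ be obtained by flipping it with probability $1/4$. Take $\Lambda=\lceil2\log n/I\rceil$, $m=N$ and $A=A^\Lambda_\epsilon$, with $\epsilon\to0$ and $\epsilon\sqrt\Lambda\to\infty$. Then the first pass makes a wrong match with high probability.

*Proof.* Let $D(u,v)$ be the Hamming distance between the two strings of $F_S(u,v)$. Put $d_0=\lceil(\frac14+3\epsilon)\Lambda\rceil$ and $d_1=\lfloor(\frac14+\epsilon)\Lambda\rfloor$. Let $q_0=\Pr(D(v,v)=d_0)$, and let $q_1=\Pr(D(u,v)=d_1)$ for $u\ne v$. Stirling's formula gives

$$\log q_0=-O(\Lambda\epsilon^2+\log\Lambda),\qquad \log q_1=-2\log n+(\log3+o(1))\Lambda\epsilon.$$

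Thus $nq_0\to\infty$ and $n^2q_0q_1\to\infty$.

Split the unseeded vertices into halves $U$ and $V$. With high probability, $V'=\{v\in V:D(v,v)=d_0\}$ has at least $nq_0/3$ elements. Given $V'$, the $g^1$-signatures of $U$ and the $g^2$-signatures of $V'$ are independent and uniform. The events $D(u,v)=d_1$, for $(u,v)\in U\times V'$, are therefore pairwise independent. By Chebyshev's inequality, one of them occurs with high probability.

Take the first such pair $(u,v)$. Adding one uniform string modulo $2$ to all signatures preserves their joint law and all distances. So the signature of $u$ is uniform, given the positions where it differs from that of $v$. Their joint type is then within $\epsilon/2+o(\epsilon)$ of $P$ with high probability, which makes $(u,v)$ typical. The true pair $(v,v)$ is not typical, by the choice of $d_0$.

Finally, a typical pair has $D\le(\frac14+2\epsilon)\Lambda$, which for a false pair has probability $n^{-2+o(1)}$. The probability that some vertex of $g^2$ has two false candidates is thus at most $n^3\cdot n^{-4+o(1)}\to0$. Hence $v$ is matched to $u$. ∎

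### B. The Hellinger Condition

**Example 2.** Let $X=Y$ be Bernoulli with parameter $\log n/(2n)$. Then $I\sim\log^2n/(2n)$, so (1) holds with some $\Lambda\sim4n/\log n$. The number of unseeded isolated vertices has mean $(1+o(1))\sqrt n$ and variance $O(\sqrt n)$. These vertices are indistinguishable, so $P_e\to1$ for every algorithm.

This classical obstruction shows that $\omega(\log^2n/n)$ in the Remark cannot be replaced by $\Omega(\log^2n/n)$. The next theorem treats all distributions.

**Theorem 3.** *Let $P$ be arbitrary and suppose $N\to\infty$.*

*(i) If $nh\le\frac1{50}\log N$, then $P_e\to1$ for every algorithm.*

*(ii) If $nh\ge130\log N$ and (1) holds, then an algorithm using $O(n^3)$ operations succeeds.*

Part (i) follows Assouad's hypercube method. We use the following standard facts about $d(\mu,\nu)=(1-\sum\sqrt{\mu\nu})^{1/2}$ [14, Chapter 2]. It is a metric, and $1-d^2$ is multiplicative over products. Total variation is at most $\sqrt2\,d$. Every test between two equally likely laws errs with probability at least $\frac14(1-d^2)^2$.

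*Proof.* (i) Choose $k=\lceil N^{1/3}\rceil$ disjoint pairs of unseeded vertices, and reveal the labeling up to a swap within each pair. This leaves $k$ independent uniform bits to be found. Replace $P$ by $Q$ on the edges among these $2k$ vertices. The cost in total variation is at most $2k\sqrt h\to0$, and these edges now carry no information about the bits.

The problem splits into $k$ independent tests. Each uses $n-2k$ samples of four edge indicators, with law $P\times P$ under one of two pairings. Both laws are within distance $\sqrt{2h}$ of the same law $Q\times Q$, so their squared distance is at most $8h$. Each test errs with probability at least

$$\tfrac14(1-8h)^{2n}\ge N^{-0.32-o(1)}.$$

Since $k\ge N^{1/3}$, the probability that all bits are found tends to zero.

(ii) Let $m=\lceil n/\sqrt{\log n}\rceil$. If $N\le m+1$, apply (3) with a complete first pass.

Otherwise, run the first pass of Theorem 2 on a set $W$ of $m$ vertices, and define $T$ as in Lemma 1. With high probability, the pass outputs $T$ without error and $|T|\ge\Lambda+m/128$. Since $I>2\log n/n$, this gives $|T|I\ge2\log n+\sqrt{\log n}/64$.

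Set $W\setminus T$ aside, and run the TMS of Theorem 2 with seed set $T$ and a complete first pass. This run reads none of the edges that determine $T$. Conditionally on such a $T$, (3) bounds its error probability by

$$e^{-\sqrt{\log n}/64}+N^2e^{-h(n-m-2)/64}\to0.$$

Finally, match $W$ by the test $L\ge1$, using the fixed set $[n]\setminus W$ as seeds. By (4), this step errs with probability at most $N^2(1-h)^{n-m}\to0$. ∎

## V. Conclusion

One first-moment inequality suffices to analyze both passes of typicality matching. With new tolerances, it gives exact recovery from $2\log n/I$ seeds for every fixed correlated edge distribution. With likelihood-ratio tests and a shortened first pass, it does so for varying distributions whenever $nh/\log N\to\infty$. For $N\to\infty$, a lower bound on $nh$ of order $\log N$ is necessary for any algorithm. We have not determined the sharp constant between the values $1/50$ and $130$ of Theorem 3.

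## References

[1] F. Shirani, S. Garg and E. Erkip, "Seeded graph matching: Efficient algorithms and theoretical guarantees," *Asilomar Conf. Signals, Systems, and Computers*, 2017. arXiv:1711.10360.

[2] F. Shirani, S. Garg and E. Erkip, "A concentration of measure approach to correlated graph matching," arXiv:2009.00467.

[3] L. Yartseva and M. Grossglauser, "On the performance of percolation graph matching," *ACM Conf. Online Social Networks*, 2013.

[4] V. Lyzinski, D. E. Fishkind and C. E. Priebe, "Seeded graph matching for correlated Erdős–Rényi graphs," *J. Mach. Learn. Res.*, vol. 15, 2014.

[5] E. Mossel and J. Xu, "Seeded graph matching via large neighborhood statistics," arXiv:1807.10262.

[6] D. Cullina, P. Mittal and N. Kiyavash, "Fundamental limits of database alignment," arXiv:1805.03829.

[7] O. E. Dai, D. Cullina and N. Kiyavash, "Database alignment with Gaussian features," arXiv:1903.01422.

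[8] Z. Wang, N. Zhang, W. Wang and L. Wang, "On the feasible region of efficient algorithms for attributed graph alignment," arXiv:2201.10106.

[9] N. Zhang, Z. Wang, W. Wang and L. Wang, "Attributed graph alignment," arXiv:2102.00665.

[10] N. Fraiman and M. Nisenzon, "Exact recovery for seeded graph matching," arXiv:2602.06832.

[11] C. E. Shannon, "Certain results in coding theory for noisy channels," *Information and Control*, vol. 1, 1957.

[12] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[13] S. Greenberg and M. Mohri, "Tight lower bound on the probability of a binomial exceeding its expectation," *Statist. Probab. Lett.*, vol. 86, 2014. arXiv:1306.1433.

[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
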